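\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}

\title{Asymptotic optimality of the Westfall--Young procedure:\\
a short proof by random covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Westfall--Young procedure uses permutations to adapt a multiple testing
threshold to unknown dependence. Meinshausen, Maathuis and B\"uhlmann showed
that it asymptotically matches an oracle when the tests form independent
blocks and alternatives are sparse. We give a short, self-contained proof,
based on the fact that the size of a union of small independent random sets
has small variance. The proof yields a finite-sample bound and, for $B$
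blocks, allows block sizes $o(B)$ in place of $o(\sqrt B)$.
\end{abstract}

\section{Introduction}

We study control of the family-wise error rate (FWER) for many dependent
tests. The best common threshold for the $p$-values is a quantile of the
smallest null $p$-value, and only an oracle knows it. Westfall and Young
\cite{WY} substitute the corresponding quantile of a permutation
distribution. The main result of Meinshausen, Maathuis and B\"uhlmann
\cite[Theorem~1]{MMB} says that, under block-independence and sparsity,
this substitution costs nothing asymptotically.

In this note we prove their theorem by treating it as a covering problem.
Say that a block covers a permutation if one of its null $p$-values,
computed from the permuted data, is at most the oracle threshold. Each block
covers a small fraction of the permutations, and we must show that the
fraction covered by all blocks together hardly fluctuates. Two observations
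do this. First, the variance of that fraction involves only two permutations
at a time, so we may take the sets covered by the blocks to be fully
independent. Second, deleting a block uncovers only the permutations that it
covered alone. These losses are small and disjoint, so the sum of their
squared sizes is small, and the mean of this sum bounds the variance.

\subsection{Related work}

The closest work is \cite{MMB}, which contains the only earlier proof known
to us. From it we keep the bound on the oracle threshold, the union bound
over the alternatives, and the plan of controlling a permutation probability
through its mean and variance. That plan goes back to Hoeffding
\cite{Hoeffding}. We replace the variance calculation, which is the bulk of
the argument in \cite{MMB}. Among later work on the procedure, Dezeure et
al.\ \cite{DBZ} treat a bootstrap version for high-dimensional regression,
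and Koning \cite{Koning} studies the power gained by using subgroups; see
Hemerik \cite{Hemerik} for a recent introduction.

Our tools are classical. Expressing the moments of the measure of a random
set through coverage probabilities is Robbins' method \cite{Robbins}, and
Stam \cite{Stam} studied the variance of the volume covered by independent
sets. For independent sets, our Lemma~\ref{lem} is an instance of the
Efron--Stein bound \cite{ES} for the self-bounding functions of Boucheron et
al.\ \cite{BLM00}; see also Vondr\'ak \cite{Vondrak} for the link with
submodular functions. We include the usual martingale argument
\cite[Chapter~3]{BLM13}, so none of these results is assumed. Our
contribution is the covering formulation, together with the observation that
the independence assumption of \cite{MMB} is enough to apply it.

\section{The oracle and Westfall--Young procedures}

\subsection{Preliminaries and notation}

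The setting is that of \cite{MMB}. A data matrix $W$, built from $n$
observations, is used to test hypotheses $H_1,\ldots,H_m$. We write $P_m$,
$E_m$ and $\Var_m$ for probability, mean and variance under the true
distribution; $n$ may depend on $m$. The $p$-values $p_1(W),\ldots,p_m(W)$
lie in a set $S_n\subseteq[0,1]$. The true null hypotheses are indexed by
$I$, and the others by $I'=\{1,\ldots,m\}\setminus I$.

The group $\G$ of permutations of $\{1,\ldots,n\}$ acts on $W$, typically by
shuffling the responses. The permutation distribution of a statistic $f$ is
\[
P^*\bigl(f(W)\le s\bigr)=\frac{|\{g\in\G: f(gW)\le s\}|}{|\G|}.
\]

\subsection{Single-step thresholds}

A single-step procedure rejects every hypothesis whose $p$-value is at most
a common threshold. At level $\alpha$, the oracle and Westfall--Young
thresholds are
\begin{align*}
c_{m,n}(\alpha)&=\max\Bigl\{s\in S_n:
  P_m\Bigl(\min_{j\in I}p_j(W)\le s\Bigr)\le\alpha\Bigr\},\\
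\hat c_{m,n}(\alpha)&=\max\Bigl\{s\in S_n:
  P^*\Bigl(\min_{1\le j\le m}p_j(W)\le s\Bigr)\le\alpha\Bigr\},
\end{align*}
with $\max\varnothing=0$. If the second maximum is not attained, it is read
as a supremum.

\section{Asymptotic optimality}

\subsection{Assumptions}

The assumptions and their labels are those of \cite{MMB}.

\begin{itemize}
\item[(A1)] The set $\{1,\ldots,m\}$ is partitioned into $B=B_m$ blocks
$A_1,\ldots,A_B$, each of which meets $I$. With
$p^{(b)}(W)=\min_{j\in A_b\cap I}p_j(W)$, the variables
\[
\min\{p^{(b)}(gW),\,p^{(b)}(g'W)\},\qquad b=1,\ldots,B,
\]
are mutually independent under $P_m$ for each choice of $g,g'\in\G$.

\item[(A2)] $|I'|=o(B)$ as $m\to\infty$.

\item[(A3)] The largest block size $m_B=\max_b|A_b|$ is $o(\sqrt B)$ as
$m\to\infty$.

\item[(B1)] If $G$ is uniform on $\G$ and independent of $W$, then
$(p_j(GW))_{j\in I}$ has the same law as $(p_j(W))_{j\in I}$.

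\item[(B2)] For some constant $r<\infty$, the bounds
$s/r\le P^*(p_j(W)\le s)\le rs$ hold at $s=c_{m,n}(\alpha)$ for every $j$
and every $W$.

\item[(B3)] $P_m(p_j(W)\le s)=s$ whenever $j\in I$ and $s\in S_n$.
\end{itemize}

Examples based on rank and permutation tests are discussed in
\cite[Section~3.2]{MMB}.

\subsection{Main result}

The first assertion below is Theorem~1 of \cite{MMB}. The second is the
quantitative form in which we prove it.

\begin{theorem}\label{thm}
Let $0<\delta<\alpha<1$. Under \textup{(A1)--(A3)} and \textup{(B1)--(B3)},
\begin{equation}\label{limit}
P_m\{\hat c_{m,n}(\alpha)\ge c_{m,n}(\alpha-\delta)\}\to1
\qquad\text{as }m\to\infty.
\end{equation}
More precisely, put $\varepsilon=rB^{-1}\log\{1/(1-\alpha)\}$. If
\textup{(A1)} and \textup{(B1)--(B3)} hold and $|I'|\varepsilon\le\delta/2$,
then
\begin{equation}\label{finite}
P_m\{\hat c_{m,n}(\alpha)<c_{m,n}(\alpha-\delta)\}
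\le\frac{4m_B\varepsilon}{\delta^2}.
\end{equation}
\end{theorem}

Since $|I'|\varepsilon\to0$ under (A2) and $m_B\varepsilon\to0$ under (A3),
the bound \eqref{finite} implies \eqref{limit}. It is proved in
Section~\ref{proofs}.

\section{Discussion}

The right-hand side of \eqref{finite} is of order $m_B/B$, so (A3) can be
relaxed to $m_B=o(B)$. For blocks of equal size, this raises the admissible
size from $o(m^{1/3})$ to $o(m^{1/2})$. The lower bound in (B2) is not used.

The proof in \cite{MMB} has five lemmas. Its variance calculation
(Lemmas~2, 4 and~5 there) draws two random permutations, compares two
products over the blocks, and bounds the covariance in each block by
locating the support of the mixing law of a pair of Bernoulli variables. The
covering argument needs no comparison of products, no covariance estimate
and no mixing law. Its variance bound does not involve the number of blocks,
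which is why larger blocks are allowed.

The argument also avoids a delicate step. In the display following (18) of
\cite{MMB}, an expectation is factorized over the blocks after averaging
over two random permutations that all blocks share. Assumption (A1) provides
this factorization for fixed permutations, and an average of products need
not equal the product of the averages. That step can be repaired by
comparing the products before averaging. Below, (A1) is applied only to
fixed permutations.

\section{Proofs}\label{proofs}

\subsection{Additional notation}

For $K\subseteq\G$, let $\mu(K)=|K|/|\G|$. Put $c=c_{m,n}(\alpha-\delta)$,
and define the set covered by block $b$ and the total covered fraction by
\[
K_b=\{g\in\G:p^{(b)}(gW)\le c\},\qquad
Z=\mu(K_1\cup\cdots\cup K_B)=P^*\Bigl(\min_{j\in I}p_j(W)\le c\Bigr).
\]

\subsection{Proof of Theorem \ref{thm}}

If $c=0$, then \eqref{finite} is trivial. Otherwise $c$ and
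$s=c_{m,n}(\alpha)$ both lie in $S_n$, and $c\le s$. Apply (A1) with $g=g'$
the identity, and (B3) to one true null hypothesis in each block:
\[
1-\alpha\le P_m\Bigl(\min_{j\in I}p_j(W)>s\Bigr)\le(1-s)^B\le e^{-Bs}.
\]
Thus $rs\le\varepsilon$, and (B2) gives
\begin{equation}\label{small}
P^*(p_j(W)\le c)\le\varepsilon\qquad\text{for all $j$ and $W$.}
\end{equation}
In particular $\mu(K_b)\le m_B\varepsilon$. For fixed $g,g'$, the events
$\{g,g'\notin K_b\}$, $b=1,\ldots,B$, are mutually independent by (A1).
Lemma~\ref{lem} below and (B1) therefore give, respectively,
\[
\Var_m Z\le m_B\varepsilon,\qquad
E_mZ=P_m\Bigl(\min_{j\in I}p_j(W)\le c\Bigr)\le\alpha-\delta.
\]
If $\hat c_{m,n}(\alpha)<c$, then the definition of $\hat c_{m,n}$, the
union bound and \eqref{small} show that
\[
\alpha<P^*\Bigl(\min_{1\le j\le m}p_j(W)\le c\Bigr)
\le Z+|I'|\varepsilon\le Z+\delta/2,
\]
and hence $Z-E_mZ>\delta/2$. Chebyshev's inequality now yields
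\eqref{finite}. \qed

\begin{lemma}\label{lem}
Let $K_1,\ldots,K_B$ be random subsets of $\G$ with $\mu(K_b)\le\kappa$ for
all $b$. Suppose that, for each $g,g'\in\G$, the events
$\{g,g'\notin K_b\}$, $b=1,\ldots,B$, are mutually independent. Then
$Z=\mu(K_1\cup\cdots\cup K_B)$ satisfies $\Var Z\le\kappa$.
\end{lemma}

\begin{proof}
Counting uncovered points and uncovered pairs, we have
\[
E(1-Z)=\frac1{|\G|}\sum_{g}\prod_{b}P(g\notin K_b),\qquad
E\{(1-Z)^2\}=\frac1{|\G|^2}\sum_{g,g'}\prod_{b}P(g,g'\notin K_b).
\]
The same formulas hold for independent sets with the same individual laws
as the $K_b$. So in bounding $\Var Z$ we may assume that $K_1,\ldots,K_B$
are independent.

Let $\Delta_b=\mu(K_b\setminus\bigcup_{a\ne b}K_a)$ be the fraction covered
by $K_b$ alone. Then $0\le\Delta_b\le\kappa$, and $\sum_b\Delta_b\le1$
because the sets being measured are disjoint.

Let $T_b$ denote conditional expectation given $K_1,\ldots,K_b$, with
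$T_0=E$. The operators $T_b-T_{b-1}$ are orthogonal projections in $L^2$
with mutually orthogonal ranges. Since $Z-\Delta_b$ is a function of
$(K_a)_{a\ne b}$, independence gives $(T_b-T_{b-1})(Z-\Delta_b)=0$. Hence
$Z-EZ=\sum_b(T_b-T_{b-1})\Delta_b$, and
\[
\Var Z\le\sum_b E(\Delta_b^2)\le\kappa\,E\sum_b\Delta_b\le\kappa.
\qedhere
\]
\end{proof}

\begin{remark}
Two conventions in the assumptions are immaterial. If (B2) is imposed at
level $\alpha-\delta$ instead of $\alpha$, then \eqref{small} still holds,
since $rc\le rs$. If some blocks contain no true null hypothesis, discard
them: under (A2) there are at most $|I'|=o(B)$ such blocks, and the proof
needs only that the remaining ones cover $I$.
\end{remark}

\end{document}
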